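# From Matrix Constraints to Sequential Duality: Locally Minimax Confidence Intervals for Linear Systems with an Estimated Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

Under label shift, the importance weights solve a constrained linear system in which both the matrix and the right-hand side are estimated. For a known matrix, Donoho's modulus of continuity gives the optimal length of a confidence interval under any convex constraint. We prove the corresponding theorem for an estimated matrix of any shape and rank. Our interval is valid in finite samples and is computed from a polylogarithmic number of convex programs. Up to a universal constant, its length is at most the larger of two quantities: the modulus for the true matrix, and the range of the functional along directions where the matrix does not exceed its own estimation error. With Gaussian errors, this length is locally minimax at every instance and for every compact convex constraint set. Under label shift, it matches the local minimax length of an oracle that is given the confusion matrix.

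## 1 Introduction

Label shift arises when class proportions change between two domains and the distribution within each class does not. The importance weights $\omega^*$ then solve $C\omega^*=q$, where $C$ is a source confusion matrix and $q$ is the distribution of target predictions [1]. With many classes, $C$ is poorly estimated. If the classifier cannot separate some classes, $C$ is also singular, and the constraints on the weights carry part of the information.

Li, Han and Ma [2] obtain finite-sample intervals by linear programming over all systems compatible with entrywise confidence intervals. Their method, MaC-LP, improves on interval Gaussian elimination [3]. It is optimal given the entrywise intervals, which leaves open how short an interval can be given the data.

For a known matrix, Donoho [4] and Juditsky and Nemirovski [5] answered this question for every convex constraint set. Their arguments use convexity of the model. Convexity fails for an unknown matrix, because the right-hand side is then a product of two unknowns.

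We address this by *sequential duality*. We solve a dual problem with one batch of data and evaluate its solution on a fresh batch. The discrepancy between the batches is a known linear functional of $\omega^*$, which becomes the objective of the next dual problem. The contributions are the following.

- **Validity without identification.** Coverage holds in finite samples with no rank condition (Theorem 3.2).
- **A dimension-free length bound.** Estimating the matrix adds only one term to the known-matrix modulus. This term vanishes when the matrix dominates its estimation error on the feasible directions (Theorem 3.3).
- **Local minimax optimality.** With Gaussian errors, the bound is optimal up to a universal constant for every compact convex set and every matrix (Theorem 3.6). The level at which the extra term appears is sharp up to a logarithm (Proposition 3.7).
- **Label shift.** The interval competes with an oracle that knows the confusion matrix, even a singular one (Theorem 3.8). Its length can tend to zero at sample sizes where the MaC-LP interval contains $[0,1]$ (Remark 3.5).

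Appendix A discusses earlier work and the sources of the ideas.

## 2 Problem formulation and our goal

**Basic notation.** Let $\mathcal W\subset\mathbb R^K$ be a known compact convex set. An *instance* consists of a matrix $A\in\mathbb R^{J\times K}$ and a vector $\omega^*\in\mathcal W$, and we put $b=A\omega^*$. Given $c\in\mathbb R^K$ and $\delta\in(0,1)$, we seek a level $1-\delta$ interval for $c^\top\omega^*$. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, and set

$$T=\lceil\log_2 2(J+K)\rceil,\qquad \ell=\log(16T/\delta),\qquad \Lambda=\ell+2\log(J+K).$$

**Gaussian model.** We observe every entry of $A$ with noise $\mathcal N(0,\sigma_A^2)$ and every entry of $b$ with noise $\mathcal N(0,\sigma_b^2)$. The errors are independent, and $\sigma_A,\sigma_b>0$ are known. The noise level of one equation at $\omega$ is

$$\tau(\omega)=(\sigma_b^2+\sigma_A^2\|\omega\|_2^2)^{1/2}.$$

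**Label shift model.** We observe $m$ i.i.d. labeled points from $P$ and, independently, $n$ i.i.d. unlabeled points from $Q$, with $m,n\ge4T$. The law of $X$ given $Y\in[K]$ is the same under both. For a fixed classifier $g$ with values in $[J]$, put

$$C_{iy}=P\{g(X)=i,Y=y\},\quad q_i=Q\{g(X)=i\},\quad p_y=P(Y=y)>0.$$

The weights $\omega_y^*=Q(Y=y)/p_y$ satisfy $C\omega^*=q$, so $(A,b)=(C,q)$. We take $\mathcal W=[0,B]^K$ for a known bound $B\geq1$, and write $N=\min(n,m/B)$ for the effective sample size.

**Our goal: attain the local minimax length.** For a set $\mathcal U$ of instances, let $L^*(\mathcal U)$ be the infimum of all $L$ for which some interval procedure $I$ satisfies

$$\mathbb P\{c^\top\omega\in I,\ |I|\le L\}\ge1-2\delta\quad\text{at every instance }(A',\omega)\in\mathcal U.$$

This competitor knows $\mathcal U$ and need not be valid outside it. We want one procedure that is valid everywhere and has length $O(L^*(\mathcal U))$, where $\mathcal U$ is a neighborhood of the truth at the scale of the estimation error.

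## 3 Finite-sample uncertainty quantification with an estimated matrix

### 3.1 Preparation: batches and a pilot set

Divide the data into independent batches $0,\dots,T$ with proportions

$$a_0=\frac12,\qquad a_j=\frac14\Big(\frac1{j(j+1)}+\frac1T\Big)\quad(j\ge1).$$

Batch $j$ gives estimates $(\hat A_j,\hat b_j)$. Under label shift, these are the empirical frequencies from $\lfloor a_jm\rfloor$ source points and $\lfloor a_jn\rfloor$ target points. In the Gaussian model, view each observation as the endpoint of a Brownian motion with drift and sample the bridge. The rescaled increments are independent copies of the data, with variances multiplied by $1/a_j$.

Batch $0$ is the *pilot*. It determines a compact convex set $\mathcal W_0$ and a norm $\|\cdot\|$ on $\mathbb R^J$, whose dual norm we denote by $\|\cdot\|_*$.

In the Gaussian model, let $\lambda_0=2(\sqrt J+\sqrt\ell)$ and

$$\tau^\circ=\max\{\tau(\omega):\omega\in\mathcal W,\ \|\hat A_0\omega-\hat b_0\|_2\le\lambda_0\tau(\omega)\},$$

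with $\tau^\circ=\sigma_b$ if this set is empty. Let $\hat\tau\ge\tau^\circ$ be any function of the pilot, for example a known upper bound for $\tau$ on $\mathcal W$. Put

$$\mathcal W_0=\{\omega\in\mathcal W:\tau(\omega)\le\hat\tau,\ \|\hat A_0\omega-\hat b_0\|_2\le\lambda_0\hat\tau\},\qquad \|e\|=\frac{\|e\|_2}{5\hat\tau\sqrt\ell}.$$

Under label shift, let $\bar q_i=2\hat b_{0,i}+16\Lambda/N$ and $\rho=25\sqrt{\ell/N}$. Put

$$\mathcal W_0=\{\omega\in\mathcal W:|(\hat A_0\omega-\hat b_0)_i|\le7\sqrt{\bar q_i\Lambda/N}\text{ for all }i\},\qquad \|e\|=\frac1\rho\Big(\sum_i\frac{e_i^2}{\bar q_i}\Big)^{1/2}.$$

In both models, the unit of the norm is the fluctuation of a single scalar statistic. It contains no factor $\sqrt J$.

**Proposition 3.1.** *In both models, $\|\hat A_0(\omega-\omega')\|\le2^T$ for all $\omega,\omega'\in\mathcal W_0$. There is a pilot event of probability at least $1-\delta/2$ on which $\omega^*\in\mathcal W_0$ and*

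$$\mathbb P\big\{|v^\top(\hat b_j-\hat A_j\omega^*)|>2^{j-1}\|v\|_*\ \big|\ \text{pilot}\big\}\le\frac{\delta\,2^{-j}}{2T}\tag{1}$$

*for every $j\ge1$ and every fixed $v$.*

The proof is in Appendix B.1. Theorems 3.2 and 3.3 use only this proposition and independence of the batches, so they also apply to other sampling models.

### 3.2 Inference via sequential duality

If $\mathcal W_0$ is empty, return the empty interval. Otherwise let $H=\mathcal W_0-\mathcal W_0$, and define the width of the pilot set in direction $z$ by

$$w(z)=\max_{h\in H}z^\top h.$$

For each $r\in\{1,2,4,\dots,2^{T-1}\}$, start from $u_1=c$ and compute, for $j=1,\dots,T$,

$$v_j\in\arg\min_v\big\{r\|v\|_*+w(u_j-\hat A_0^\top v)\big\},\qquad u_{j+1}=(\hat A_0-\hat A_j)^\top v_j.\tag{2}$$

Ties are broken by least Euclidean norm. With $z=c-\sum_j\hat A_j^\top v_j$, we have the exact identity

$$c^\top\omega^*=\sum_jv_j^\top\hat b_j+z^\top\omega^*-\sum_jv_j^\top(\hat b_j-\hat A_j\omega^*).\tag{3}$$

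This leads to the interval

$$I_r=\sum_jv_j^\top\hat b_j+z^\top\mathcal W_0+[-1,1]\cdot\sum_j2^{j-1}\|v_j\|_*.$$

The output is $\hat I=(c^\top\mathcal W_0)\cap\bigcap_rI_r$.

**Theorem 3.2.** *At every instance, $\mathbb P(c^\top\omega^*\in\hat I)\ge1-\delta$.*

The proof is in Appendix B.2. Given $\mathcal W_0$, the method solves $O(T^2)$ convex programs. Under label shift, $\mathcal W_0$ is a polytope. Linear programming duality then turns (2) into a second-order cone program of polynomial size.

### 3.3 Analysis: length of the interval

The first quantity in the bound is the modulus of continuity for the true matrix,

$$M=\max\{c^\top h:h\in H,\ \|Ah\|\le1\}.$$

For the second, let $\eta(h)=\max_{0\le j\le T}\|(\hat A_j-A)h\|$. Call $h$ *flat* if $\|Ah\|\le25\,\eta(h)$, and put

$$F=\max\{c^\top h:h\in H,\ h\text{ is flat}\}.$$

**Theorem 3.3.** *For every realization with $\mathcal W_0\neq\emptyset$,*

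$$|\hat I|\le\max\{6M,\ 20F\}.$$

The set of flat directions is generally nonconvex, and the method never computes it. The proof in Appendix B.3 rests on an alternative. Either recursion (2) contracts geometrically, or there is a flat direction along which $c^\top\omega$ varies by a constant fraction of the interval length.

The following consequence is proved in Appendix B.4. It allows some classes to be unidentified.

**Corollary 3.4.** *Under label shift, suppose that for some $\beta\ge1$:*

- *the row and column sums of $C$ are at most $\beta/K$, and $1/(\beta K)\le q_i\le\beta/K$;*
- *the nonzero singular values of $C$ are at least $1/(\beta K)$;*
- *every vector in the kernel of $C$ is supported on a set $S$ of $s\ge0$ classes.*

*There is a constant $\kappa_\beta$ such that, if $N\ge\kappa_\beta KT\Lambda$ and $k\notin S$, the interval for $\omega_k^*$ satisfies*

$$|\hat I|\le\kappa_\beta\Big(\sqrt{K\ell/N}+B\sqrt{sKT\Lambda/m}\Big)$$

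*with probability at least $1-\delta$.*

**Remark 3.5 (Comparison with MaC-LP).** Let $C=I_K/(2K)+\mathbf1\mathbf1^\top/(2K^2)$, $\omega^*=\mathbf1$, $B=2$ and $m=n$. For fixed $\delta$, our length tends to zero once $m\gg K\log^2K$.

The region of [2] is $\{\omega\ge0:\overline C\omega\ge\underline q,\ \underline C\omega\le\overline q\}$, where the lines denote Clopper–Pearson endpoints. For $K\ge2$, every upper endpoint is at least $1-e^{-1/m}\ge1/(m+1)$. If $m<K(K-1)$ and the entrywise intervals cover, this region contains both $\mathbf1$ and $(0,1,\dots,1)$. The MaC-LP interval for $\omega_1^*$ then contains $[0,1]$.

### 3.4 Analysis: local minimax optimality

In the Gaussian model, consider the neighborhood

$$\mathcal U_\lambda=\{(A',\omega):\omega\in\mathcal W,\ \|A'-A\|_2\le\lambda\sigma_A,\ \|A\omega-b\|_2\le\lambda\tau(\omega)\}.$$

The spectral estimation error corresponds to $\lambda$ of order $\sqrt{J+K}$.

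**Theorem 3.6.** *Let $\delta\le1/(20T)$ and $\lambda=50\sqrt T\,(\sqrt J+\sqrt{K+1}+\sqrt{2\ell})$. For every compact convex $\mathcal W$, every $c$ and every instance, with probability at least $1-\delta$,*

$$|\hat I|\le400\,\frac{\hat\tau}{\tau^\circ}\,L^*(\mathcal U_\lambda).$$

The proof is in Appendix B.5. The choice $\hat\tau=\tau^\circ$ gives the universal factor $400$, at the cost of one nonconvex maximization. A known bound on $\tau$ avoids that maximization. It loses only a constant whenever $\tau$ varies by a bounded factor over $\mathcal W$. For example, if $\sigma_A\|\omega\|_2\le\sigma_b$ on $\mathcal W$, one may take $\hat\tau=\sqrt2\,\sigma_b$.

The proof also shows that $F=0$ with probability at least $1-\delta$ when $\|Ah\|_2>\lambda\sigma_A\|h\|_2$ for all $h\neq0$. For square matrices and $\ell\le K$, this level is of order $\sigma_A\sqrt{K\log K}$. No method can lower it by more than the logarithmic factor.

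**Proposition 3.7.** *Let $J=K\ge2$, $\sigma_A=\sigma_b=1$ and $\delta\le1/10$. Let $\mathcal W$ be the unit ball and $c$ the first coordinate vector. At $A=\frac14\sqrt{K-1}\,I_K$ and $\omega^*=0$, the modulus with $\hat\tau=\sqrt2$ is $M=O(\sqrt{\ell/K})$. Yet every interval that is valid at all instances has length at least $K^{-1/4}$ there, with probability at least $1/2$.*

The proof is in Appendix B.6.

Under label shift, a perturbed matrix must remain a probability table, so we use a columnwise neighborhood. Let $\mathcal V_\xi$ consist of the label shift instances $(C',\omega)$ with $\omega\in\mathcal W$ such that

$$\|C'_{\cdot y}-C_{\cdot y}\|_1\le\xi p_y\ \text{ for all }y,\qquad\|C'\omega-q\|_1\le\xi.$$

Define $L^*_{\rm or}(\mathcal V_\xi)$ in the same way as $L^*$, for a competitor that is given $C'$ exactly and observes $\lfloor N\rfloor$ target predictions. When $m\ge Bn$, this oracle has at least the information of any method based on the classifier's outputs.

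**Theorem 3.8.** *There are universal constants $\kappa_0,\kappa_1$ with the following property. Put*

$$\xi=\kappa_0\Big\{T\Lambda\Big(\frac1{m\,p_{\min}q_{\min}}+\frac JN\Big)\Big\}^{1/2}.$$

*Suppose that $\xi\le1$, $q_{\min}\ge\Lambda/N$, $\|\omega^*\|_\infty\le B/2$ and $\delta\le1/(20T)$. Then, whatever the rank of $C$, with probability at least $1-\delta$,*

$$|\hat I|\le\kappa_1\Big\{L^*_{\rm or}(\mathcal V_\xi)+|c^\top\omega^*|\sqrt{\ell/N}\Big\}.$$

*For a single weight $\omega_k^*$ with $Q(Y=k)\le1/2$, the second term can be omitted.*

The proof is in Appendix B.7.

### 3.5 Downstream task: finite-sample prediction set

Let $R(x,y)$ be a fixed real-valued nonconformity score, and fix a finite grid of thresholds. From an independent source calibration sample of size $m_1$, form

$$\hat c_{t,y}=\frac1{m_1}\sum_i\mathbf 1\{R(X_i,Y_i)>t,\ Y_i=y\}.$$

Let $U_t$ be the upper endpoint of $\hat I$ for $c=\hat c_t$, plus $\sqrt{2B\log(1/\delta)/m_1}$. Put $U_t=\infty$ if that interval is empty. Following [6], let $\hat t$ be the smallest grid value such that $U_t\le\alpha$ at all grid values $t\ge\hat t$. If there is none, put $\hat t=\infty$.

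**Proposition 3.9.** *With probability at least $1-2\delta$, the prediction set $\{y:R(X,y)\le\hat t\}$ has target coverage at least $1-\alpha$.*

The proof in Appendix B.8 takes no union bound over thresholds.

## 4 Discussion

With Gaussian errors, the local minimax length under an estimated matrix is governed by two quantities: the known-matrix modulus, and the range of the functional along the kernel of a nearby matrix. Both are witnessed by pairs of instances. Two-point lower bounds therefore remain tight at this scale of localization, although the model is not convex.

Several limitations remain. The constants are not optimized, and no experiments are reported. The optimality theorems assume $\delta\le1/(20T)$. Under label shift, we use a known bound $B$, and for $n>m/B$ we compare only with an oracle that has $m/B$ target points. The neighborhood in Theorem 3.8 is columnwise, and we have not shown that a spectral neighborhood suffices there.

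## References

[1] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. ICML, 2018.

[2] M. Li, K. Han, Y. Ma. From matrix inversion to constraints: provably tighter confidence regions for importance weights in label shift. arXiv:2609.14802, 2026.

[3] W. Si, S. Park, I. Lee, E. Dobriban, O. Bastani. PAC prediction sets under label shift. arXiv:2310.12964, 2023.

[4] D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.

[5] A. Juditsky, A. Nemirovski. Nonparametric estimation by convex programming. *Ann. Statist.*, 2009.

[6] S. Bates, A. Angelopoulos, L. Lei, J. Malik, M. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM*, 2021.

[7] S. Efromovich, V. Koltchinskii. On inverse problems with unknown operators. *IEEE Trans. Inform. Theory*, 2001.

[8] M. Hoffmann, M. Reiss. Nonlinear estimation for linear inverse problems with error in the operator. *Ann. Statist.*, 2008.

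[9] Y. Bekri, A. Juditsky, A. Nemirovski. Estimation from indirect observations under stochastic uncertainty in observation matrix. Preprint.

[10] Z. Fang, A. Santos, A. Shaikh, A. Torgovitsky. Inference for large-scale linear systems with known coefficients. *Econometrica*, 2023.

[11] S. Budanova, E. Mbakop. Inference on linear programs via feasibility testing. arXiv:2610.25453, 2026.

[12] A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. arXiv:2301.09633, 2023.

[13] D. Gross. Recovering low-rank matrices from few coefficients in any basis. *IEEE Trans. Inform. Theory*, 2011.

[14] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy. Accurate inference for adaptive linear models. ICML, 2018.

[15] J. Robins, L. Li, E. Tchetgen, A. van der Vaart. Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections*, 2008.

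[16] A. Perry, A. Wein, A. Bandeira, A. Moitra. Optimality and sub-optimality of PCA I: spiked random matrix models. *Ann. Statist.*, 2018.

[17] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

## A Details of related work

**Inverse problems with an uncertain operator.** The closest optimality theorems are [4, 5], which require a known operator. Minimax rates with a noisy operator are known for particular smoothness classes [7, 8]. Risk bounds for estimators designed by convex programming appear in [9]. We know of no earlier matching upper and lower bounds for an estimated operator and an arbitrary convex set.

**Inference for linear programs and label shift.** Asymptotic inference for linear programs is developed in [10] for known coefficients and in [11] for estimated ones. Finite-sample label shift intervals appear in [2, 3, 12], without matching lower bounds on their length.

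**Sources of the construction.** Each minimization in (2) is the bias–variance program of [4, 5]. Correcting a dual certificate with fresh batches is the idea of Gross's golfing scheme [13]. The decomposition (3) into a martingale and a residual resembles [14]. Without constraints, the recursion is a stochastic Neumann series, related to higher-order debiasing [15]. Proposition 3.7 uses the second-moment method for spiked matrices [16]. The new steps are to measure contraction in the modulus itself and to turn a failure of contraction into a matching lower bound.

## B Proofs

We use four standard inequalities.

**(a) Bernstein.** Consider $k$ i.i.d. variables that are bounded above by $U\ge0$ and have second moment at most $V$. With probability at least $1-e^{-x}$, their average exceeds its mean by at most $\sqrt{2Vx/k}+Ux/(3k)$.

**(b) Matrix Bernstein [17].** Consider $k$ i.i.d. $J\times K$ matrices $X$ with $\|X\|_2\le1$ and $\|\mathbb EXX^\top\|_2,\|\mathbb EX^\top X\|_2\le V$. With probability at least $1-(J+K)e^{-x}$, their average is within $\sqrt{2Vx/k}+4x/(3k)$ of its mean in spectral norm.

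**(c) Gaussian norms.** A standard Gaussian vector in $\mathbb R^J$ has norm at most $\sqrt J+\sqrt{2x}$ with probability at least $1-e^{-x}$. For a standard Gaussian $J\times K$ matrix, the corresponding bound is $\sqrt J+\sqrt K+\sqrt{2x}$.

**(d) Bretagnolle–Huber.** For any event $E$, $\mathbb P_1(E^c)+\mathbb P_2(E)\ge\frac12e^{-\mathrm{KL}(\mathbb P_1\|\mathbb P_2)}$.

Inequality (d) gives the following *two-point bound*. If $\delta<1/16$ and two instances in $\mathcal U$ with vectors $y^1,y^2$ have $\mathrm{KL}\le\frac14\log(1/\delta)$, then

$$L^*(\mathcal U)\ge|c^\top(y^1-y^2)|.\tag{4}$$

Indeed, for a smaller length the two success events are disjoint. Then (d) would give $4\delta\ge\delta^{1/4}/2$, which is false. The same bound holds for $L^*_{\rm or}$ if the two instances have the same matrix.

### B.1 Proof of Proposition 3.1

We have $j/a_j\le4j^2(j+1)$ and $4e^{-j\ell}\le\delta2^{-j}/(2T)$.

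*Gaussian model.* The diameter bound follows from $2\lambda_0/(5\sqrt\ell)\le2J$. The vector $\hat b_j-\hat A_j\omega^*$ has law $\mathcal N(0,\tau(\omega^*)^2I_J/a_j)$. By (c),

$$\|\hat b_0-\hat A_0\omega^*\|_2\le\lambda_0\tau(\omega^*)$$

with probability at least $1-e^{-\ell}$. On this event, $\tau(\omega^*)\le\tau^\circ\le\hat\tau$ and $\omega^*\in\mathcal W_0$. Except with probability $2e^{-j\ell}$, the deviation in (1) is then at most

$$\hat\tau\|v\|_2\sqrt{2j\ell/a_j}\le5\cdot2^{j-1}\hat\tau\sqrt\ell\,\|v\|_2=2^{j-1}\|v\|_*.$$

*Label shift model.* The diameter is at most $(14/25)\sqrt{J\Lambda/\ell}\le J+K$.

For any $v$, the target variable $v_{g(X)}$ and the source variable $v_{g(X)}\omega_Y^*$ both have mean $v^\top q$. Their second moments are at most $\sum_iq_iv_i^2$ and $B\sum_iq_iv_i^2$. Their absolute values are at most $\|v\|_\infty$ and $B\|v\|_\infty$. The corresponding batch sizes are at least $a_jN/2$ and $a_jBN/2$.

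Apply (a) to both tails, with $v$ a coordinate vector. Except with probability $4Je^{-\Lambda}\le\delta/2$, both $\hat b_{0,i}$ and $(\hat A_0\omega^*)_i$ are within

$$\sqrt{8q_i\Lambda/N}+\frac{4\Lambda}{3N}\le\frac{q_i}2+\frac{16\Lambda}{3N}$$

of $q_i$, for all $i$. On this event,

$$q_i\le\bar q_i\le3q_i+27\Lambda/N.\tag{5}$$

Since $\bar q_i\ge16\Lambda/N$, the two deviations sum to at most $7\sqrt{\bar q_i\Lambda/N}$. Hence $\omega^*\in\mathcal W_0$.

Now let $D^2=\sum_i\bar q_iv_i^2$, so that $\|v\|_\infty\le D\sqrt{N/(16\Lambda)}$. By (a), except with probability $4e^{-j\ell}$, the deviation in (1) is at most

$$D\sqrt{\ell/N}\,\Big(4\sqrt{j/a_j}+\frac j{3a_j}\Big)\le2^{j-1}\rho D=2^{j-1}\|v\|_*.\qquad\blacksquare$$

### B.2 Proof of Theorem 3.2

For each $r$, the vector $v_j$ depends only on batches $0,\dots,j-1$. Thus (1) applies to it conditionally on those batches. Summing over $j$ and the $T$ values of $r$ gives failure probability at most $\delta/2$. The pilot event fails with probability at most $\delta/2$. Outside these failures, (3) places $c^\top\omega^*$ in every $I_r$, and it also lies in $c^\top\mathcal W_0$. $\blacksquare$

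### B.3 Proof of Theorem 3.3

*Step 1: duality.* Define

$$H_r=\{h\in H:\|\hat A_0h\|\le r\},\qquad V_r(u)=\max_{h\in H_r}u^\top h.$$

The set $H$ is compact, convex and symmetric. The minimax theorem gives

$$V_r(u)=\max_{h\in H}\inf_v\{(u-\hat A_0^\top v)^\top h+r\|v\|_*\}=\min_v\{r\|v\|_*+w(u-\hat A_0^\top v)\}.\tag{6}$$

The minimum is attained because the objective is continuous and at least $r\|v\|_*$. Scaling $h$ and using the diameter bound of Proposition 3.1 gives, for $r\ge1$,

$$V_{2r}\le2V_r,\qquad w=V_{2^T}\le2^TV_r.\tag{7}$$

*Step 2: contraction.* Call a grid value $r$ *good* if $\eta(h)\le r/8$ for all $h\in H_r$. For such $r$, (2) and (6) give

$$V_r(u_{j+1})=\max_{h\in H_r}v_j^\top(\hat A_0-\hat A_j)h\le\frac r4\|v_j\|_*\le\frac14V_r(u_j).$$

Put $z_j=u_j-\hat A_0^\top v_j$. Since $u_j=\hat A_j^\top v_j+z_j+u_{j+1}$, we have $z=\sum_jz_j+u_{T+1}$. The width $w$ is subadditive, so

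$$
\begin{aligned}
|I_r|&\le\sum_{j=1}^T\{w(z_j)+2^j\|v_j\|_*\}+w(u_{T+1})\\
&\le\sum_{j=1}^T2^jV_r(u_j)+2^TV_r(u_{T+1})\le5V_r(c).
\end{aligned}\tag{8}
$$

If $r=1$ is good, every $h\in H_1$ satisfies $\|Ah\|\le9/8$. Then $|\hat I|\le45M/8\le6M$.

*Step 3: failure of contraction gives a flat direction.* Otherwise, let $r$ be the largest grid value that is not good. Either $2r$ is a good grid value, or $2r=2^T$. In the first case use (8), and in the second use $|\hat I|\le w(c)$. Together with (7), both cases give

$$|\hat I|\le10V_r(c).$$

Choose $f\in H_r$ with $c^\top f=V_r(c)$, and choose $h_0\in H_r$ with $\eta(h_0)>r/8$. By symmetry we may assume $c^\top h_0\ge0$. Since $\eta$ is a seminorm,

$$\eta(h_0)\le2\eta\big((f+h_0)/2\big)+\eta(f).$$

Hence one of $f$ and $(f+h_0)/2$, which we call $h$, has $\eta(h)>r/24$. It lies in $H_r$ and satisfies $c^\top h\ge V_r(c)/2$. Finally,

$$\|Ah\|\le\|\hat A_0h\|+\eta(h)\le r+\eta(h)\le25\,\eta(h).$$

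So $h$ is flat, and $|\hat I|\le20\,c^\top h\le20F$. $\blacksquare$

### B.4 Proof of Corollary 3.4

Implied constants in this proof depend only on $\beta$. Every source batch has at least $m/(8T)$ points. Apply (b) with $V=\beta/K$ and $x=\Lambda$. With probability at least $1-\delta$, the pilot event holds and

$$\max_j\|\hat A_j-C\|_2=O\big(\sqrt{T\Lambda/(Km)}\big).$$

By (5), the norm $\|e\|$ is comparable to $\sqrt K\|e\|_2/\rho$.

Let $h^\perp$ be the projection of $h$ onto the orthogonal complement of the kernel. It agrees with $h$ outside $S$, and $\|h^\perp\|_2\le\beta K\|Ch\|_2$. Therefore $M=O(\rho\sqrt K)$.

If $h\in H$ is flat, then $\|h^\perp\|_2\le\theta\|h\|_2$ with $\theta=O(\sqrt{KT\Lambda/m})$. For large $\kappa_\beta$, we have $\theta\le1/2$. Since $\|h\|_2\le B\sqrt s+\|h^\perp\|_2$, it follows that $\|h\|_2\le2B\sqrt s$. Thus $F\le2\theta B\sqrt s$, and Theorem 3.3 applies. $\blacksquare$

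### B.5 Proof of Theorem 3.6

Put $\varepsilon=\lambda/25$, so that $\varepsilon\ge\lambda_0$. By (c), with probability at least $1-\delta$, the pilot event holds and

$$\big\|[(\hat A_j-A)/\sigma_A,\ (\hat b_j-b)/\sigma_b]\big\|_2\le\varepsilon\qquad(0\le j\le T).$$

Fix such a realization. Let $\omega^\circ$ attain $\tau^\circ$, and put $t=\tau^\circ/(20\hat\tau)$.

Given $h=\omega^1-\omega^2$ with $\omega^1,\omega^2\in\mathcal W_0$, define $y^i=(1-t)\omega^\circ+t\omega^i\in\mathcal W$. Then $y^1-y^2=th$. Since $\tau(\omega)$ is the Euclidean norm of $(\sigma_b,\sigma_A\omega)$,

$$\tau(y^i)\ge(1-t)\tau^\circ-t\hat\tau\ge0.9\,\tau^\circ.$$

Also $\|\hat A_0y^i-\hat b_0\|_2\le1.05\lambda_0\tau^\circ$. Consequently

$$\|Ay^i-b\|_2\le(2\lambda_0+\varepsilon)\tau(y^i)\le\lambda\tau(y^i).$$

Thus $(A',y^i)\in\mathcal U_\lambda$ whenever $\|A'-A\|_2\le\lambda\sigma_A$.

*The term $F$.* If $h\ne0$ is flat, then $\|Ah\|_2\le\lambda\sigma_A\|h\|_2$. Set $A'=A-Ahh^\top/\|h\|_2^2$. Since $A'h=0$, the instances $(A',y^1)$ and $(A',y^2)$ have the same law. Both belong to $\mathcal U_\lambda$, so (4) gives $tF\le L^*(\mathcal U_\lambda)$.

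*The term $M$.* Suppose that $\|Ah\|\le1$. Compare $(A,y^1)$ with $(A+E,y^2)$, where

$$E=\frac{t\sigma_A^2}{\tau(y^2)^2}\,Ah\,(y^2)^\top.$$

Their right-hand sides differ by $t\sigma_b^2Ah/\tau(y^2)^2$. Hence

$$\mathrm{KL}=\frac{t^2\|Ah\|_2^2}{2\tau(y^2)^2}\le\frac\ell{18}\le\frac19\log(1/\delta).$$

The last step uses $\delta\le1/(20T)$. Moreover, $\|E\|_2\le\sigma_A\sqrt{2\,\mathrm{KL}}\le\lambda\sigma_A$. By (4), $tM\le L^*(\mathcal U_\lambda)$.

Theorem 3.3 now gives $|\hat I|\le20L^*(\mathcal U_\lambda)/t$. $\blacksquare$

### B.6 Proof of Proposition 3.7

Put $a=\sqrt{K-1}/4$. Then $M\le5\sqrt{2\ell}/a$.

Let $\theta$ be uniform on $\{\pm(K-1)^{-1/2}\}^{K-1}$, and define the unit vector

$$h=\big(K^{-1/4},\ \sqrt{1-K^{-1/2}}\,\theta\big).$$

The instance $(a(I_K-hh^\top),h)$ has right-hand side zero and functional value $K^{-1/4}$. Compare the mixture of these instances with $(aI_K,0)$. For an independent copy $h'$,

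$$1+\chi^2=\mathbb Ee^{a^2(h^\top h')^2}\le e^{2a^2/K}\,\mathbb Ee^{2a^2(\theta^\top\theta')^2}\le e^{1/8}(3/4)^{-1/2}<1.31.$$

Here we used that $\theta^\top\theta'$ is sub-Gaussian with variance proxy $1/(K-1)$. The total variation distance is therefore below $0.28$. At $(aI_K,0)$, a valid interval contains both $0$ and $K^{-1/4}$ with probability at least $1-2\delta-0.28>1/2$. $\blacksquare$

### B.7 Proof of Theorem 3.8

Write $\zeta=\xi/\kappa_0$ and $|e|_q=(\sum_ie_i^2/q_i)^{1/2}$, so that $\|e\|_1\le|e|_q$. Implied constants below are universal and do not depend on $\kappa_0$. Choosing $\kappa_0$ large makes every $O(\zeta)$ term below at most $\xi/10$, and hence at most $1/10$.

*Step 1: a good event.* Apply (b) to each column of each batch, with $V=p_y$ and $x=\Lambda$. With probability at least $1-\delta$, the pilot event holds and

$$|(\hat A_j-C)h|_q\le O(\zeta)\sum_yp_y|h_y|\qquad\text{for all }j\text{ and }h.\tag{9}$$

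Fix such a realization. By (5) and $q_{\min}\ge\Lambda/N$, we have $q\le\bar q\le30q$. Thus

$$\rho\|e\|\le|e|_q\le\sqrt{30}\,\rho\|e\|.\tag{10}$$

For $\omega\in\mathcal W_0$, we have $\|\hat A_0(\omega-\omega^*)\|_1\le14\sqrt{30J\Lambda/N}=O(\zeta)$. Also $\sum_yp_y|\omega_y-\omega_y^*|\le2+\|C\omega-q\|_1$. Combining these with (9) gives

$$|p^\top\omega-1|\le\|C\omega-q\|_1=O(\zeta).\tag{11}$$

*Step 2: the term $M$.* Let $h=\omega^1-\omega^2$ with $\omega^1,\omega^2\in\mathcal W_0$ and $\|Ch\|\le1$. For a small universal $t>0$, put

$$y^i=\omega^*+t\{\omega^i-(p^\top\omega^i)\omega^*\}.$$

Then $p^\top y^i=1$ and $\omega^*/2\le y^i\le B\mathbf1$. By (11), both instances $(C,y^i)$ belong to $\mathcal V_\xi$. Since $Cy^2\ge q/2$,

$$\chi^2(Cy^1,Cy^2)\le2t^2|Ch-(p^\top h)q|_q^2\le2t^2|Ch|_q^2\le60t^2\rho^2.$$

For $\lfloor N\rfloor$ observations, the KL divergence is thus $O(t^2\ell)$. This is at most $\frac14\log(1/\delta)$ for small $t$. By (4),

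$$t\{c^\top h-(p^\top h)c^\top\omega^*\}\le L^*_{\rm or}(\mathcal V_\xi).$$

Since $|p^\top h|\le\|Ch\|_1\le\sqrt{30}\rho$, we obtain $M=O\big(L^*_{\rm or}(\mathcal V_\xi)+\rho|c^\top\omega^*|\big)$.

*Step 3: the term $F$.* Let $h=\omega^1-\omega^2\ne0$ be flat, with $\omega^1,\omega^2\in\mathcal W_0$. Put $e=Ch$ and $\pi_\pm=p^\top h_\pm$, where the subscripts denote positive and negative parts. By (9) and (10),

$$|\pi_+-\pi_-|\le\|e\|_1\le O(\zeta)(\pi_++\pi_-).$$

Therefore $\pi_\pm>0$ and $\|e\|_1/\pi_\pm=O(\zeta)$.

Form $\widetilde C$ from $C$ by adding $p_ye_-/\pi_+$ to each column with $h_y>0$, and $p_ye_+/\pi_-$ to each column with $h_y<0$. This matrix is nonnegative, column $y$ gains mass $O(\zeta)p_y$, and

$$\widetilde Ch=e+e_--e_+=0.$$

Let $y^i=(3\omega^*+\omega^i)/4$, so that $y^i\le(5B/8)\mathbf1$. Define

$$Z=\mathbf1^\top\widetilde C\mathbf1,\qquad Z'=\mathbf1^\top\widetilde Cy^1=\mathbf1^\top\widetilde Cy^2.$$

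By (11) and the bound on the added mass, $Z$ and $Z'$ are $1+O(\zeta)$, and $\|\widetilde Cy^i-q\|_1=O(\zeta)$. Hence the pairs $(\widetilde C/Z,\ Zy^i/Z')$, $i=1,2$, are label shift instances in $\mathcal V_\xi$. They have the same matrix and the same distribution of target predictions. By (4),

$$L^*_{\rm or}(\mathcal V_\xi)\ge\frac Z{4Z'}|c^\top h|\ge\frac18|c^\top h|.$$

Thus $F\le8L^*_{\rm or}(\mathcal V_\xi)$, and Theorem 3.3 proves the first assertion.

*Step 4: a single weight.* Let $h$ have $k$-th coordinate $\rho\omega_k^*$ and all other coordinates zero. Then $0\le Ch\le\rho q$, and $\rho=O(\zeta)$. Apply the calculation of Step 2 to $y^2=\omega^*$ and $y^1=\omega^*+t\{h-(p^\top h)\omega^*\}$. It gives

$$L^*_{\rm or}(\mathcal V_\xi)\ge t\rho\,\omega_k^*\{1-Q(Y=k)\}.$$

When $Q(Y=k)\le1/2$, this absorbs the second term of the bound. $\blacksquare$

### B.8 Proof of Proposition 3.9

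Let $\theta_t=Q\{R(X,Y)>t\}$. The quantity $\hat c_t^\top\omega^*$ is an average of nonnegative variables with mean $\theta_t$ and second moment at most $B$. Apply (a) to their negatives, and apply Theorem 3.2 conditionally on the calibration sample. This gives $\mathbb P(U_t<\theta_t)\le2\delta$ for each fixed $t$.

If no grid value has $\theta_t>\alpha$, there is nothing to prove. Otherwise, let $t_0$ be the largest one that does. Undercoverage requires $\hat t\le t_0$, and hence $U_{t_0}\le\alpha<\theta_{t_0}$. This event has probability at most $2\delta$. $\blacksquare$
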